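# Nearly Tight Memory–Regret Bounds for Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic combinatorial semi-bandit, an agent repeatedly picks a feasible set of at most $K$ out of $L$ items, sees their random weights, and earns the total. Kveton, Wen, Ashkan, and Szepesvári proved that CombUCB1, which keeps statistics for every item, has $n$-step regret $O(\sqrt{KLn\log n})$. For $K=1$, a few machine words are known to give nearly the same regret. We show that no such saving is possible for $K\ge3$. An agent with $S$ bits of memory has regret $\Omega(\sqrt{Ln}\,(L/S)^{1/8-\epsilon})$ even when the solutions are three-edge paths in a network. When $K$ exceeds a constant that depends only on $\epsilon$, its regret is $\Omega(\sqrt{KLn}\,(L/S)^{1/2-\epsilon})$. These bounds hold at polynomial horizons, for independent weights, and even if the agent can stream its input to an optimization oracle whose storage is free. In that model, we show that the exponent $1/2$ is optimal.

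## 1 Introduction

A *stochastic combinatorial semi-bandit* [2, 3] asks an agent to solve a linear combinatorial problem whose item weights are unknown. At each step, the agent commits to a feasible solution and sees a noisy weight for each item in it. Routing with unknown link qualities is the standard example.

Kveton et al. [1] proved that the regret of CombUCB1 is $O(KL(1/\Delta)\log n)$ and $O(\sqrt{KLn\log n})$. Here $L$ is the number of items, $K$ is the largest size of a solution, and $\Delta$ is the gap. They gave nearly matching lower bounds, and concluded that CombUCB1 is efficient in both samples and computation. Their notion of computation counts time. In terms of space, CombUCB1 looks wasteful. It stores two numbers per item, whereas for $K=1$ a constant number of words suffices, up to logarithmic factors in the regret [4]. We ask whether the guarantees of [1] can be kept with less memory.

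Our main result is that they cannot. With $S$ bits, the gap-dependent bound deteriorates by almost $L/S$ and the gap-free bound by almost $\sqrt{L/S}$. So for large constant $K$ and polylogarithmic memory, the regret is nearly $L\sqrt n$ instead of $\sqrt{Ln}$. We also give an oracle-based algorithm that attains this rate.

The lower bounds rest on the following observation. To explore an item cheaply, the agent must know a good solution that contains it. When $K=1$, the item itself is that solution. When $K\ge3$, different items may need different companions, and a small memory cannot hold them all. The agent must then either explore with bad companions or learn the good ones again and again. Relearning is itself exploration, so the effect can be compounded.

Section 2 defines the model and Section 3 lists our results. Section 4 proves the lower bound for paths, Section 5 raises its exponent to $1/2$, and Section 6 proves the upper bound. Sections 7 to 9 cover related work, extensions, and open questions.

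## 2 Setting

An instance consists of a ground set $E$, a feasible set $\Theta\subseteq2^E$, and a distribution $P$ on $[0,1]^E$ with mean $\bar w$. It is an $(L,K)$ instance if $|E|\le L$ and every solution has at most $K$ items. Items that belong to no solution can be deleted.

Let $f(A,w)=\sum_{e\in A}w(e)$, let $A^*$ maximize $f(\cdot,\bar w)$ over $\Theta$, and let $\Delta_A=f(A^*,\bar w)-f(A,\bar w)$. The *gap* $\Delta$ is the smallest positive $\Delta_A$. At step $t$, the agent chooses $A_t\in\Theta$ and observes $w_t(e)$ for $e\in A_t$, where the $w_t\sim P$ are independent. Its regret is
$$R(n)=\mathbb E\sum_{t=1}^n\Delta_{A_t}.$$

### 2.1 Agents with Bounded Memory

The agent carries $S_0$ bits from one step to the next. It knows $\Theta$, $n$, and $t$ for free. It has an unlimited read-only random seed and may compute anything within a step.

As in [1], the agent also has an optimization oracle. A query consists of $L$ numbers, so it may not fit in memory. We follow the usual convention for space-bounded computation and let the agent write its queries to write-only *ports*. A port holds a vector $u\in(\mathbb R^+)^E$, initially zero. The agent may set its entries over many steps, but cannot read them. *Calling* the port returns $\arg\max_{A\in\Theta}f(A,u)$, with a fixed rule for ties, and resets $u$ to zero.

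A port is charged only for the length of its answer. An agent with $p$ ports is an *$S$-bit agent* if
$$S_0+pK\lceil\log_2(L+1)\rceil\le S.$$
The case $p=0$ is the ordinary model of bounded memory, so our lower bounds apply to it. Throughout, we write
$$\rho=L/S.$$

### 2.2 Restarting an Agent

Our lower bounds use the memory limit only through the following lemma.

**Lemma 1.** *Fix an $S$-bit agent, its seed, and a step $t$. There are at most $2^S$ deterministic policies, each using only observations from step $t$ on, such that in every run the choices $A_t,\dots,A_n$ agree with one of them.*

*Proof.* Index the policies by the memory at the start of step $t$ and the next answer of each port. After that answer, the port is reset and can be simulated. So the index and the later observations determine the later choices. If a wrong index makes the simulation fail, the policy chooses a fixed solution. ∎

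## 3 Summary of Main Results

We prove two lower bounds and one upper bound on the regret of $S$-bit agents:

$$
\begin{aligned}
&\text{Theorem 2 (three-edge paths):} && \Omega\big(\sqrt{KLn}\;\rho^{1/8-\epsilon}\big)\\
&\text{Theorem 3 (all large enough }K\text{):} && \Omega\big(\sqrt{KLn}\;\rho^{1/2-\epsilon}\big)\\
&\text{Theorem 4 (all instances):} && O\big(\sqrt{KLn}\;\rho^{1/2}\cdot K\log^{3/2}n\big).
\end{aligned}
$$

Together, Theorems 2 and 3 cover every $K\ge3$. In their range of parameters, an agent needs $L/\mathrm{polylog}(n)$ bits to match either regret bound of CombUCB1. Conversely, CombUCB1 runs in $O(L\log n)$ bits if each observation is replaced by a coin with the same mean. So its memory is optimal up to polylogarithmic factors.

Let $R^*(n)$ be the minimax regret of $S$-bit agents over $(L,K)$ instances.

**Theorem 1.** *For every $\gamma\in(0,1/2)$ there are $c,C>0$ such that, if $K\ge C$, $CK\log^2n\le S\le L/C$, and $n\ge KL\rho^C$, then*
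$$c\,\rho^{\gamma}\ \le\ \frac{R^*(n)}{\sqrt{KLn}}\ \le\ C\,\rho^{1/2}K\log^{3/2}n.$$

*Proof.* For large $C$, the assumptions imply those of Theorems 3 and 4. ∎

## 4 An $\Omega(\rho^{1/8-\epsilon})$ Lower Bound

We start with a routing problem. Its analysis contains the main ideas, and we state the lemmas in the generality needed in Section 5.

**Theorem 2.** *Let $K=3$. For every $\gamma\in(0,1/8)$ there are $c,C>0$ with the following property. Let $\max\{K,\log_2n\}\le S\le L/C$ and $n\ge KL\rho^C$. Then there is an acyclic multigraph with at most $L$ edges, whose source–sink paths have three edges and form $\Theta$, such that every $S$-bit agent has*
$$R(n)\ \ge\ c\sqrt{KLn}\,\rho^\gamma\ =\ c\,\frac{KL}{\Delta}\,\rho^{2\gamma}\tag{1}$$
*for some independent Bernoulli weights with gap $\Delta=\rho^\gamma\sqrt{KL/n}$.*

**Layered problems.** Fix integers $d\ge1$, $g\ge4$, and $r\ge1$. Let $G=gS$ and $N=rG$. There are *levels* $E_0,\dots,E_d$ of $N$ items each. Level $0$ is a single *group*. Every other level is partitioned into $G$ groups of $r$ items.

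Each item $e\in E_j$ with $j<d$ has a nonempty set $\Gamma(e)$ of groups in level $j+1$. We write $\Gamma(X)=\bigcup_{e\in X}\Gamma(e)$. A solution $A$ is built as follows:

1. Choose one item of $E_0$.
2. For $j=0,\dots,d-1$, choose one item from each group in $\Gamma(A\cap E_j)$.
3. Bring the size to $K$ by adding an initial segment of a fixed list of $K$ *filler* items.

Our choices of $\Gamma$ ensure that the first two steps select at most $K$ items.

In each group, one item is chosen uniformly and independently to be *good*. The others are *bad*. All weights are independent Bernoulli variables. Good and filler items have mean $1/2$. Bad items in $E_j$ have mean $1/2-\delta_j$, where
$$\Delta=\delta_0\le\delta_1\le\dots\le\delta_d\le1/4.$$
Exactly one solution has no bad items, and it is optimal. Every choice of a bad item in $E_j$ adds $\delta_j$ to the regret, and the gap is $\Delta$.

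**The network.** For Theorem 2, we take $d=1$ and make each group of $E_1$ a node. Half of the nodes are on the left and half are on the right. The items of a left group are $r$ parallel edges from the source to its node. The items of a right group are $r$ parallel edges from its node to the sink. Each $e\in E_0$ is an edge from a left node to a right node, and $\Gamma(e)$ consists of its two ends. No fillers are needed.

**Heavy items.** An item of $E_j$ is *heavy* in an interval of steps if it is chosen more than $\tau_j=\delta_j^{-2}$ times in that interval. Fix $q\ge2$, let $C_q=3\exp(5q)$, and define
$$H_0=\frac{N}{(4C_2)^2},\qquad H_1=\dots=H_d=H=\frac N2\,(8C_qg)^{-q/(q-1)}.\tag{2}$$
An interval is *$j$-full* if at least $H_j$ items of $E_j$ are heavy in it. Let $\Phi_j$ be the minimum of $\sum_{t\in I}\Delta_{A_t}$ over all $j$-full intervals $I$ in the run, with $\Phi_j=\infty$ if there are none.

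The next lemma says that it suffices to study runs in which the agent exploits few good items at a time.

**Lemma 2.** *Let $S\ge\max\{d+2,\log_2n\}$. Let $\mathcal E$ be the event that, for every $j\ge1$ and every interval with at most $2H$ heavy items in $E_j$, at most $S$ of these items are good. Suppose that $\Phi_0\ge\phi$ whenever $\mathcal E$ happens, for a number $\phi$. Then for some placement of the good items,*
$$R(n)\ge\tfrac12\min\{\phi,\ n\Delta-1/\Delta\}.$$

*Proof.* See Appendix A.1. ∎

We call level $j$ *$h$-expanding* if $|\Gamma(X)|\ge h|X|$ for all $X\subseteq E_j$ with $|X|\le4S/h$. The following lemma is the central step. The two terms in its minimum correspond to relearning and to exploring with bad companions.

**Lemma 3.** *Let $K\le S\le H/2$ and let $\mathcal E$ happen. Then $\Phi_d\ge H/(2\delta_d)$. Moreover, let $j<d$ and $h>0$ be such that:*

1. *level $j$ is $h$-expanding;*
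2. *no solution has more than $2S/h$ items in $E_j$;*
3. *$hH_j\ge4S$ and $\delta_{j+1}^2\ge2g\,\delta_j^2$.*

*Then*
$$\Phi_j\ \ge\ \frac{hH_j}{8}\,\min\left\{\frac{\Phi_{j+1}}{S},\ \frac{\delta_{j+1}}{\delta_j^2}\right\}.\tag{3}$$

*Proof.* At most $K\le H$ items become heavy in one step. So the shortest $d$-full prefix of a $d$-full interval has between $H$ and $2H$ heavy items in $E_d$. By $\mathcal E$, at least $H-S\ge H/2$ of them are bad. Each contributes at least $\tau_d\delta_d=1/\delta_d$, which proves the first claim.

Now let $I$ be $j$-full, and let $p=\lfloor hH_j/(4S)\rfloor\ge hH_j/(8S)$. Cut $I$ into consecutive *pieces*, ending each piece as soon as it is $(j+1)$-full. The last piece may be incomplete. If there are at least $p$ complete pieces, the regret in $I$ is at least $p\Phi_{j+1}$ and we are done. So assume that there are at most $p$ pieces in total.

Fix a piece. It has at most $2H$ heavy items in $E_{j+1}$. Let $W$ be the set of groups in level $j+1$ whose good item is heavy in the piece. By $\mathcal E$, $|W|\le S$. Let $O\subseteq E_j$ be maximal under inclusion subject to
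$$|O|\le4S/h,\qquad|\Gamma(O)\setminus W|\le h|O|/2.$$
The empty set satisfies both conditions, so $O$ exists. Expansion gives $h|O|\le S+h|O|/2$, and hence $|O|\le2S/h$.

For a step $t$ in the piece, let $X_t=(A_t\cap E_j)\setminus O$. By the second assumption, $|O\cup X_t|\le4S/h$. The maximality of $O$ then implies
$$|\Gamma(X_t)\setminus W|\ge h|X_t|/2.$$
The solution $A_t$ contains an item from each of these groups. Over the whole piece, the good items of groups outside $W$ are chosen at most $G\tau_{j+1}$ times. Therefore, the number of choices of bad items of $E_{j+1}$ in the piece is at least
$$\frac h2\sum_t|X_t|-G\tau_{j+1}.$$

Finally, we sum over the pieces. Their sets $O$ contain at most $2pS/h\le H_j/2$ items in total. So at least $H_j/2$ items of $E_j$ are heavy in $I$ and belong to none of these sets. This gives $\sum_{t\in I}|X_t|\ge H_j\tau_j/2$. Since $\tau_j\ge2g\tau_{j+1}$, the number of choices of bad items of $E_{j+1}$ in $I$ is at least
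$$\frac{hH_j\tau_j}{4}-pgS\tau_{j+1}\ \ge\ \frac{hH_j}{4}(\tau_j-g\tau_{j+1})\ \ge\ \frac{hH_j\tau_j}{8}.$$
Each of them costs $\delta_{j+1}$, which proves (3). ∎

*Proof of Theorem 2.* The details are in Appendix A.2. A random network is expanding when $g\approx\sqrt\rho$ and $r$ is slightly smaller than $g$. For $\delta_1=\sqrt{2g}\,\Delta$, both terms in (3) are then about $\rho^{1/4}/\Delta$. So $\Phi_0$ is at least about $L\rho^{1/4}/\Delta$, and Lemma 2 applies. ∎

## 5 An $\Omega(\rho^{1/2-\epsilon})$ Lower Bound

Two changes strengthen the construction. First, we give each item more companions. This keeps the levels expanding when the groups have almost $\rho$ items. Second, we add levels, so that relearning the companions of an item requires relearning their own companions.

**Theorem 3.** *For every $\gamma\in(0,1/2)$ there are $c,C>0$ with the following property. Let $K\ge C$, $\max\{K,\log_2n\}\le S\le L/C$, and $n\ge KL\rho^C$. Then there is a feasible set with at most $L$ items and solutions of size $K$ such that every $S$-bit agent satisfies (1), for some independent Bernoulli weights with gap $\Delta=\rho^\gamma\sqrt{KL/n}$.*

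*Proof.* The details are in Appendix A.3. We choose the parameters so that $a=H/S$ is almost $\rho$. Suppose that a heavy item in level $j+1$ costs $\lambda_{j+1}/\delta_{j+1}$ on average. The two terms in (3) balance when $\delta_{j+1}/\delta_j$ equals
$$\lambda_j=\sqrt{a\lambda_{j+1}},$$
and then a heavy item in level $j$ costs about $h\lambda_j/\delta_j$. Starting from $\lambda_d=1$, we get $\lambda_0=a^{1-2^{-d}}$. We take $h$ of order $K$ in level $0$ and $h=1$ in the other levels. Then $\Phi_0$ is at least of order $KL\lambda_0/\Delta$. ∎

## 6 Upper Bound

We now show that the exponent in Theorem 3 cannot be raised. The agent below accesses $\Theta$ only through its ports, and the weights may be arbitrarily correlated.

**Theorem 4.** *There is an absolute constant $C$ such that, if $CK\log^2n\le S\le L\le n$ and $n\ge2$, some $S$-bit agent has*
$$R(n)\le C\sqrt{KLn}\;\rho^{1/2}K\log^{3/2}n$$
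*in every $(L,K)$ instance.*

Let $\Delta_e=\min_{A\ni e}\Delta_A$. We call $u\in[0,1]^E$ *$\epsilon$-accurate* if
$$|u(e)-\bar w(e)|\le\frac{\max\{\epsilon,\Delta_e\}}{8K}\quad\text{for all }e\in E.$$
For each item, accurate vectors either supply a cheap solution that contains it or show that it needs no more samples.

**Lemma 4.** *Let $u$ and $v$ be $\epsilon$-accurate. Let $\hat A$ maximize $f(\cdot,u)$ over $\Theta$, and let $A_e$ maximize it over the solutions that contain $e$. Let $D_e=f(\hat A,v)-f(A_e,v)$. Then $\Delta_{\hat A}\le\epsilon/4$. If $D_e>3\epsilon$, then $\Delta_e>\epsilon$. Otherwise $\Delta_{A_e}\le4\epsilon$.*

*Proof.* Since $\Delta_e\le\Delta_A$ for $e\in A$, both $f(A,u)$ and $f(A,v)$ are within $\max\{\epsilon,\Delta_A\}/8$ of $f(A,\bar w)$. So $f(A,u)\ge f(B,u)$ and $\Delta_B\le\epsilon$ imply
$$\Delta_A\le\Delta_B+\epsilon/8+\max\{\epsilon,\Delta_A\}/8.$$
Taking $B=A^*$ gives $\Delta_{\hat A}\le\epsilon/4$. If $\Delta_e\le\epsilon$, taking the best $B$ that contains $e$ gives $\Delta_{A_e}\le2\epsilon$. Moreover,
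$$|D_e-\Delta_{A_e}+\Delta_{\hat A}|\le\epsilon/8+\max\{\epsilon,\Delta_{A_e}\}/8.$$
Hence $\Delta_e\le\epsilon$ implies $D_e\le3\epsilon$, and $D_e\le3\epsilon$ implies $\Delta_{A_e}\le27\epsilon/7$. ∎

Fix a batch size $b\le L$, and set
$$\lambda=4\lceil L/b\rceil,\qquad\epsilon=K\sqrt{\lambda L\log n/n}.$$
Let $J\ge0$ be the least integer with $\epsilon\lambda^J\ge4K$, and let $\epsilon_j=\epsilon\lambda^{J-j}$. For $j\ge1$, let $m_j$ be the least power of two that is at least $64K^2\epsilon_j^{-2}\log n$. Since $\epsilon_j<4K$ for $j\ge1$, we have $m_j\le128K^2\epsilon_j^{-2}\log n$. The agent replaces every observation by a coin with the same mean.

The following procedure produces a vector. It passes the entries to its caller one at a time and never stores the whole vector.

> **Algorithm 1:** Sweep($j$)
>
> If $j=0$, output $1/2$ for every item. Otherwise, split $E$ into at most $\lceil L/b\rceil$ batches of at most $b$ items. For each batch:
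>
> 1. Run Sweep($j-1$). Write its output $u$ to one common port, and to one port for each item $e$ of the batch. In the port of $e$, add $K+1$ to entry $e$. Call the ports to obtain $\hat A$ and the solutions $A_e$.
> 2. Run Sweep($j-1$) again, with output $v$. For each $e$ in the batch, keep $v(e)$ and accumulate $D_e$.
> 3. For each $e$ in the batch, output $v(e)$ if $D_e>3\epsilon_{j-1}$. Otherwise, choose $A_e$ for $m_j$ steps and output the average weight of $e$.

The agent writes the output of Sweep($J$) to a port, calls it, and chooses the answer in all remaining steps. It stops at step $n$ even if Sweep($J$) is unfinished.

*Proof of Theorem 4.* By Hoeffding's inequality, an average in Sweep($j$) has error above $\epsilon_j/(8K)$ with probability at most $2n^{-2}$. At most $n$ averages are started, so these failures add at most $2K$ to the regret. Assume that no completed average fails.

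The output of Sweep($0$) is $\epsilon_0$-accurate because $\epsilon_0\ge4K$. By Lemma 4 and induction, the output of Sweep($j$) is $\epsilon_j$-accurate. Indeed, an old estimate $v(e)$ is reused only when $\Delta_e>\epsilon_{j-1}$, and then its error is at most $\Delta_e/(8K)$.

Let $Q_j$ be the largest possible regret of a call to Sweep($j$) without failures. Then $Q_0=0$, and Lemma 4 gives
$$Q_j\le\frac\lambda2Q_{j-1}+4\epsilon_{j-1}Lm_j.$$
Multiplying by $\epsilon_j$, we get
$$\epsilon_jQ_j\le\tfrac12\epsilon_{j-1}Q_{j-1}+512\lambda LK^2\log n.$$
So $Q_J\le1024\lambda LK^2\epsilon^{-1}\log n=1024\,n\epsilon$. The final solution has gap at most $\epsilon/4$. Therefore,
$$R(n)\le1025\,n\epsilon+2K=O\big(KL\sqrt{n\log n/b}\big).$$

It remains to count the memory. The depth of the recursion is $J=O(\log n)$. Each depth uses $b+1$ ports, $b+1$ stored solutions, and $O(b)$ numbers. All averages are multiples of $1/m_J$ and $m_J=O(n)$, so each number takes $O(\log n)$ bits. The total is at most $C'bK\log^2n$ bits for an absolute constant $C'$. The choice $b=\lfloor S/(C'K\log^2n)\rfloor$ proves the theorem. ∎

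## 7 Related Work

The analysis of Kveton et al. [1] has been refined for independent weights [6], known covariance [7], and nonlinear rewards [8]. The lower bounds in these papers allow unlimited memory, so in our setting they cannot exceed the regret of CombUCB1. Kim et al. [9] reduce a different resource, the number of oracle calls. We know of no earlier lower bound for stochastic semi-bandits in which a memory limit alone raises the regret polynomially above $\sqrt{KLn}$, while leaving room to store many solutions and counters.

For $K=1$, Liau et al. [4] use $O(1)$ words and obtain regret $O(\sum_i\Delta_i^{-1}\log(\Delta_i/\Delta)\log n)$. Algorithm 1 borrows their idea of scanning the items repeatedly with increasing precision. With that much memory, polynomial losses for $K=1$ arise under an additional limit on passes [10, 11] or batches [5]. We impose neither. For $L$ experts with full information, small memory forces regret of order $\sqrt{Ln/S}$, up to logarithmic factors [12, 13]. This never exceeds the bandit rate $\sqrt{Ln}$.

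The closest arguments come from convex optimization. Marsden et al. [14] construct functions on which informative queries require knowledge that a small memory must keep reacquiring. Blanchard [15] nests this phenomenon over several scales of accuracy, and our recursion over intervals follows the same plan. In those problems, the oracle withholds information from an ignorant algorithm. In ours, every item can be observed at any time and ignorance only makes the observation more expensive. This leads to the minimum in (3) and to the limiting exponent $1/2$.

Cutting a computation into pieces and taking a union bound over memory states is the method of Borodin and Cook [16]. The maximal set $O$ in Lemma 3 is a version of the closure operation for expanders in proof complexity [17].

## 8 Extensions

Lemma 1 does not use the fact that a port solves a linear problem. So Theorems 2 and 3 also hold when a port returns any fixed function of its contents, provided that it is charged for the length of its answer.

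The need for memory is not caused by a hard offline problem. When $d=1$, the oracle runs in $O(KL)$ time: it finds the best item of each group and then scans $E_0$. This covers Theorem 2, and Theorem 3 for $\gamma<1/4$. For constant $K$, enumeration takes polynomial time at any depth. We do not claim an efficient oracle when $d>1$ and $K$ grows.

## 9 Conclusions

CombUCB1 is nearly optimal in memory as well as in regret, for every $K\ge3$. For large constant $K$, an agent with $S$ bits loses a factor of about $\sqrt{L/S}$.

Several questions remain. Our bounds differ by a factor of $K$, in addition to $\rho^\epsilon$ and logarithms. The optimal exponent for $K=3$ lies between $1/8$ and $1/2$, and we have no memory lower bound for $K=2$. Finally, Theorem 4 does not charge for the storage of the oracle. Without ports, the optimal regret may be larger than our lower bound.

## References

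1. B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015. arXiv:1410.0949.
2. Y. Gai, B. Krishnamachari, and R. Jain. Combinatorial network optimization with unknown variables. IEEE/ACM Transactions on Networking, 2012.
3. W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. ICML, 2013.
4. D. Liau, E. Price, Z. Song, and G. Yang. Stochastic multi-armed bandits in constant space. AISTATS, 2018.
5. R. Huang, Z. Lyu, X. Zhu, and Z. Huang. Few batches or little memory, but not both. arXiv:2603.13742, 2026.
6. R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.
7. R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.
8. N. Merlis and S. Mannor. Tight lower bounds for combinatorial multi-armed bandits. COLT, 2020.
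9. J. Kim, M. Vojnović, and M. Oh. Oracle-efficient combinatorial semi-bandits. arXiv:2510.21431, 2025.
10. A. Agarwal, S. Khanna, and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT, 2022.
11. Y. He, Z. Ye, and C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752, 2024.
12. O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
13. V. Srinivas, D. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. STOC, 2022.
14. A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
15. M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
16. A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM Journal on Computing, 1982.
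17. M. Alekhnovich and A. Razborov. Lower bounds for polynomial calculus: Non-binomial case. FOCS, 2001.

## A Proofs of Main Theorems

The symbols $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\gamma$. Since $\rho\ge C$, we may assume that $\rho$ exceeds any such constant. The same then holds for the parameter $g$ chosen below.

### A.1 Proof of Lemma 2

Fix the seed. Probabilities are over the good items and the weights.

Suppose that $\mathcal E$ fails in level $j$, on an interval that starts at step $t$. Then for one of the $2^S$ policies in Lemma 1, at least $S$ of the first $\lfloor2H\rfloor$ items of $E_j$ to become heavy are good. For a fixed policy, Lemma 5 (Appendix B) and (2) bound this probability by
$$\big(C_qg\,(2H/N)^{1-1/q}\big)^S=8^{-S}.$$
So $\mathcal E$ fails with probability at most $dn2^S8^{-S}\le d2^{-S}\le1/4$.

Next, apply Lemma 5 to the whole run and level $0$, with $m=1$ and $q=2$. The good item of $E_0$ is among the first $\lfloor H_0\rfloor$ items of $E_0$ to become heavy with probability at most $C_2\sqrt{H_0/N}=1/4$.

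With probability at least $1/2$, neither of these events occurs. In that case, if the whole run is $0$-full, its regret is at least $\phi$. If it is not, the good item of $E_0$ is not heavy, and the regret is at least $(n-\tau_0)\Delta=n\Delta-1/\Delta$. We average over the seed and then fix the worst placement of the good items. ∎

### A.2 Proof of Theorem 2

Choose $q\ge5$ with $1/4-3/q\ge2\gamma$, and let $h=1/q$. Let $g$ be the largest even integer with $2g^2S\le L$, and let $r=\lfloor g^{1-2/q}\rfloor$. The network has $2N\le L$ edges, and $g\asymp\sqrt\rho$. For large $g$,
$$3^{h+2}hr(4/g)^{1-h}\le108\,g^{-1/q}\le1.$$
So by Lemma 6 (Appendix B), the middle edges can be placed so that level $0$ is $h$-expanding.

Let $\delta_1=\sqrt{2g}\,\Delta\le\rho\Delta$. Since $n\ge KL\rho^C$, we have $\Delta\le\rho^{(1-C)/2}$, and hence $\delta_1\le1/4$. By (2),
$$H_0\gtrsim Lg^{-2/q},\qquad H/S\asymp rg^{-1/(q-1)}\gtrsim g^{1-4/q}.$$
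Also, $H_0/S\asymp gr$ and each solution has one item in $E_0$. So all assumptions of Lemma 3 hold for large $g$, and
$$\Phi_0\ \gtrsim\ H_0\min\left\{\frac{H}{S\delta_1},\frac{\delta_1}{\Delta^2}\right\}\ \gtrsim\ \frac{Lg^{1/2-6/q}}{\Delta}\ \gtrsim\ \frac{KL\rho^{2\gamma}}{\Delta}.$$
The definition of $\Delta$ gives
$$n\Delta-1/\Delta=(KL\rho^{2\gamma}-1)/\Delta\gtrsim KL\rho^{2\gamma}/\Delta.\tag{4}$$
Now (1) follows from Lemma 2. ∎

### A.3 Proof of Theorem 3

Choose integers $k\ge6$ and $d\ge1$ such that
$$\frac{k-4}{k-2}\,(1-2^{-d})\ge2\gamma.$$
If $\gamma<1/4$, we can take $d=1$. Let $q=2$, let $g$ be the largest integer with $(d+2)g^{k-2}S\le L$, and let $r=g^{k-3}$. The number of items is $(d+1)N+K\le L$. By (2),
$$H_0\asymp N\asymp L,\qquad a:=H/S\asymp g^{k-4}\asymp\rho^{(k-4)/(k-2)}.$$
In particular, $2g\le a\le\rho$ for large $g$.

**The feasible set.** Let $h_0=\lfloor K/k^{d+1}\rfloor$ and $h_1=\dots=h_d=1$. Since $K\ge C$, we may assume that $h_0\ge1$, $h_0\asymp K$, and $S\ge d+2$. For every integer $h\ge1$ and large $g$,
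$$3^{h+2}hr(4/g)^{kh-h-1}\le\big(81\,r\,(4/g)^{k-2}\big)^h=\big(81\cdot4^{k-2}/g\big)^h\le1.$$
By Lemma 6, each level $j<d$ can be made $h_j$-expanding with $|\Gamma(e)|\le kh_j$. Before fillers are added, a solution has at most
$$1+h_0(k+\dots+k^d)\le h_0k^{d+1}\le K$$
items, as required.

**The weights.** Let $\lambda_j=a^{1-2^{j-d}}$ and $\delta_{j+1}=\lambda_j\delta_j$. Then $\lambda_d=1$, and for $j<d$,
$$\lambda_j^2=a\lambda_{j+1}\ge2g.$$
Moreover, $\delta_d\le\rho^d\Delta\le\rho^{d+(1-C)/2}\le1/4$ for large $C$.

**The recursion.** A solution has one item in $E_0$, and $1\le2S/h_0$. It has at most $K\le2S$ items in any other level. Also, $h_jH_j\ge4S$ for large $g$. So Lemma 3 applies in every level.

We claim that, on $\mathcal E$,
$$\Phi_j\gtrsim h_jH_j\lambda_j/\delta_j\quad\text{for all }j.$$
For $j=d$, this is the first part of Lemma 3. If it holds for $j+1$, then
$$\frac{\Phi_{j+1}}{S}\gtrsim\frac{a\lambda_{j+1}}{\lambda_j\delta_j}=\frac{\lambda_j}{\delta_j},\qquad\frac{\delta_{j+1}}{\delta_j^2}=\frac{\lambda_j}{\delta_j},$$
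and (3) gives the claim for $j$. Each of the $d$ steps loses only a constant factor. Therefore,
$$\Phi_0\gtrsim KL\,a^{1-2^{-d}}/\Delta\gtrsim KL\rho^{2\gamma}/\Delta.$$
Lemma 2 and (4) complete the proof. ∎

## B Technical Lemmas

**Lemma 5.** *Fix a level $E_j$ with $G'$ groups, and a deterministic policy that starts with no observations. List the items of $E_j$ in the order in which they become heavy, breaking ties by index. Let $m\ge1$ be an integer, $0<M\le N$, and $q\ge2$. The probability that at least $m$ of the first $\lfloor M\rfloor$ listed items are good is at most*
$$\left(C_q\,\frac{G'}{m}\left(\frac MN\right)^{1-1/q}\right)^m.$$

*Proof.* Assume that $M\ge m$, since otherwise the probability is zero. Write $s=N/G'$ for the size of a group, and let $\delta=\delta_j$ and $\tau=\lfloor\tau_j\rfloor$.

The weights are independent given the good items, so we can generate the successive observations of each item in advance. Let $Y$ consist of:

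- all observations of the items outside $E_j$;
- the first $\tau$ observations of each item in $E_j$;
- two more independent Bernoulli sequences for each item in $E_j$, with means $1/2$ and $1/2-\delta$.

Later observations of an item in $E_j$ are read from the first of its two sequences if it is good, and from the second if it is bad.

Given $Y$, each listed item is determined by which of the earlier listed items are good. So the set of the first $m$ good items on the list is determined by $Y$ and their positions. Consequently, there is a family $\mathcal X(Y)$ of at most $\binom{\lfloor M\rfloor}{m}$ sets of size $m$ such that, on our event, one of these sets has only good items. We discard the sets with two items in the same group.

Let $Z(e)$ be the likelihood ratio of good to bad for the first $\tau$ observations of $e$. Let $\bar Z$ be its average over the group of $e$. Given $Y$, the groups are independent, and $e$ is good with probability $\pi(e)=Z(e)/(s\bar Z)$.

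We now bound a moment of $\pi(e)$. Let $\mathbb E_0$ refer to the law in which all items of the group are bad. The true law of these observations has density $\bar Z$ with respect to it. By the convexity of $z\mapsto z^{1-q}$,
$$\mathbb E\,\pi(e)^q=s^{-q}\,\mathbb E_0\big[Z(e)^q\bar Z^{1-q}\big]\le s^{-q}\cdot\frac1s\sum_{e'}\mathbb E_0\big[Z(e)^qZ(e')^{1-q}\big],$$
where $e'$ ranges over the group. The term $e'=e$ equals $1$. Every other term equals $\mathbb E[\Lambda^{1-q}]\,\mathbb E[\Lambda^q]$, where $\Lambda$ is a product of $\tau$ independent factors $1\pm x$ with fair signs and $x=2\delta$. This is the law of $1/Z(e)$ when $e$ is good.

We have $\tau x^2\le4$ and $x\le1/2$. So for $y\ge0$,
$$\mathbb E\Lambda^y\le\cosh(yx)^\tau\le\exp(2y^2),\qquad\mathbb E\Lambda^{-y}=(1-x^2)^{-y\tau}\,\mathbb E\Lambda^y\le\exp(2y^2+16y/3).$$
Hence $\mathbb E\,\pi(e)^q\le s^{-q}\exp(5q^2)$.

The variables $\pi(e)$ in distinct groups are independent. By Hölder's inequality, our probability is at most
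$$\mathbb E\sum_{X\in\mathcal X(Y)}\prod_{e\in X}\pi(e)\ \le\ \binom{\lfloor M\rfloor}{m}^{1-1/q}\binom Nm^{1/q}\left(\frac{\exp(5q)}{s}\right)^m.$$
The lemma follows from $\binom\ell m\le(3\ell/m)^m$. ∎

**Lemma 6.** *Let $h>0$, let $k\ge h+1$ be an integer, and suppose that*
$$3^{h+2}hr(4/g)^{k-h-1}\le1.$$
*Then a level can be made $h$-expanding with $1\le|\Gamma(e)|\le k$ for all of its items. If $k=2$ and the groups are split into two equal halves, we may require each $\Gamma(e)$ to have one group in each half.*

*Proof.* Form each $\Gamma(e)$ from $k$ independent uniform groups. In the second case, draw one group uniformly from each half. In both cases, $\Gamma(e)$ lies in a fixed set of $u$ groups with probability at most $(u/G)^k$.

Fix an integer $1\le\ell\le4S/h$, and let $y=h\ell/G\le4/g\le1$. If a set $X$ of size $\ell$ violates expansion, then $\Gamma(X)$ lies in a set of $u=\lfloor h\ell\rfloor\ge1$ groups. The function $u\mapsto(3G/u)^u$ increases on $(0,G]$, and $N/\ell=hr/y$. So the probability of a violation of size $\ell$ is at most
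$$\binom N\ell\binom Gu\left(\frac uG\right)^{k\ell}\le\left(\frac{3hr}{y}\right)^\ell\left(\frac3y\right)^{h\ell}y^{k\ell}=\big(3^{h+1}hr\,y^{k-h-1}\big)^\ell\le3^{-\ell}.$$
These probabilities sum to at most $1/2$, so an expanding choice exists. ∎
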